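# How Well Conditioned Can a Strict Saddle Formulation of ICA Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal Component Analysis is a strict saddle problem whose parameters do not depend on the dimension. For the standard formulation of Independent Component Analysis (ICA), they decay polynomially in the number $d$ of components. We show that symmetry forces this decay. Every smooth objective with polynomially many variables that treats the components alike, and whose local minima each identify a component, has a strict saddle parameter of order at most $d^{-1/2}$. An explicit loss over matrices attains this bound. Over vectors, with one more bounded derivative, the optimum is $1/d$ and kurtosis attains it. With an unrestricted number of variables the optimum is $(\log d)^{-\Theta(1)}$, and reaching it takes $\exp(d^{\Theta(1)})$ variables.

## 1 Introduction

Strict saddle functions share many properties of strongly convex functions. They can be minimized efficiently (Nesterov and Polyak, 2006; Ge et al., 2015), and Gonen and Shalev-Shwartz (2017) gave fast statistical rates for them. Guarantees of both kinds are stated in terms of three strict saddle parameters and the Lipschitz constants of the objective.

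The two applications in the latter paper behave differently. For PCA the parameters are of the order of the eigengap. For ICA they are those of Ge et al. (2015), and the negative curvature at saddle points is only $7/d$. It is natural to ask whether a better contrast function, or more variables, would repair this.

Gonen and Shalev-Shwartz observe that ICA cannot have a reasonable convex formulation, because averaging equivalent solutions destroys them. We ask how much of this obstruction survives when convexity is relaxed to the strict saddle property. A symmetric convex function has a symmetric minimizer. We show that a well conditioned strict saddle function has one too, and we determine how poor the conditioning must be for the symmetry to break.

## 2 Our contribution

We minimize a function $F$ over the unit sphere $\mathcal W$ of a Euclidean space $E$ of dimension $D\ge2$. Throughout, $d\ge3$, derivatives are measured in operator norm, and $c,C$ denote positive absolute constants. We call $F$ a *symmetric formulation* if the following assumptions hold.

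**(A1)** $F$, $\nabla F$ and $\nabla^2F$ are $1$-Lipschitz on the unit ball.

**(A2)** The symmetric group $S_d$ acts orthogonally on $E$, and $F$ is invariant.

**(A3)** Each local minimum $w$ of $F$ on $\mathcal W$ has a label $\ell(w)\in[d]$, with $\ell(\sigma w)=\sigma(\ell(w))$ for all $\sigma\in S_d$.

The first assumption fixes the scale. The last says that a local minimum identifies a component. The *margin* of an $(\alpha,\gamma,\tau)$-strict saddle function (Definition 5) is $\min\{\alpha,\gamma,\tau\}$.

**Theorem 1.** *If a symmetric formulation is $(\alpha,\gamma,\tau)$-strict saddle, then*
$$\min\{\gamma,\tau\}\le C\,\frac{(\log_dD)^{3/2}}{\sqrt d}.$$
*If the variable consists of any number of tensors over $\mathbb R^d$ of order at most $k$, then $\log_dD$ may be replaced by $k$.*

Thus a margin of $d^{-o(1)}$ requires $D\ge\exp(d^{1/3-o(1)})$. Perhaps surprisingly, exponentially many variables do help.

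**Theorem 2.**

*(a) In any dimension, an $(\alpha,\gamma,\tau)$-strict saddle symmetric formulation has $\gamma\le C(\log d)^{-1/3}$.*

*(b) There is a symmetric formulation with $D=O(2^d\log^2d)$, no spurious local minimum, and margin at least $c(\log d)^{-C}$.*

We leave open where the transition occurs between $\exp(d^{1/3})$ and $2^d$ variables.

### 2.1 Application to ICA

We observe $y=Ax$, where $A$ is orthogonal with columns $a_1,\dots,a_d$ and $x$ is uniform on $\{\pm1\}^d$. Consider a method that does not depend on the choice of coordinates. That is, $O(d)$ acts orthogonally on $E$, the loss satisfies $f(Qw,Qy)=f(w,y)$, and an equivariant rule decodes $w$ into a line in $\mathbb R^d$.

Suppose every local minimum of the risk $F(w)=\mathbb E f(w,y)$ decodes to a line that is closer to one column than to all others. Taking $A=I$ gives (A2) and (A3), so Theorem 1 applies to the rescaled risk. The same reasoning covers orthogonal tensor decomposition and orthogonal dictionary learning with i.i.d. coefficients.

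The next theorem shows that Theorem 1 is tight for polynomial $D$.

**Theorem 3.** *Let $E$ be the space of traceless symmetric $d\times d$ matrices with the Frobenius norm, and let*
$$f(W,y)=q^2-\tfrac1{48}q^3+\tfrac14q\,\|Wy\|^2-\tfrac13\operatorname{tr}W^3,\qquad q=y^\top Wy.$$
*After division by an absolute constant, the risk satisfies (A1) and is $(c,c/\sqrt d,c)$-strict saddle. Its local minima are the normalizations of $a_ia_i^\top-I/d$, and all are global.*

No vector parametrization with bounded fourth derivatives can match this, however many vectors it uses.

**Theorem 4.** *Let $F$ be a symmetric formulation on $E=\mathbb R^{d\times N}$, where $S_d$ permutes the rows. Suppose $F$ is also invariant under sign changes of rows, and $\nabla^3F$ is $1$-Lipschitz on the unit ball. If $F$ is $(\alpha,\gamma,\tau)$-strict saddle, then $\min\{\gamma,\tau\}\le C/d$. The rescaled kurtosis objective attains this bound: it is $(c,c/d,c)$-strict saddle.*

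Sign invariance is automatic for the ICA risks above. All our results concern the geometry of the expected risk, so the obstruction persists with unlimited data. We make no claim about the sample complexity of the loss in Theorem 3.

### 2.2 Our approach

To prove Theorem 1, we minimize $F$ plus a penalty on the influence of each component on $w$. If one component has a large influence, a reflection spreads it over three components. By symmetry, the reflection preserves a second-order Taylor polynomial of $F$, so it changes $F$ by less than it saves in penalty. Hence all influences are small at the minimizer. The penalty is almost flat there, so this point is nearly a local minimum of $F$. It is also nearly symmetric, and the strict saddle property turns it into an exactly symmetric local minimum.

For Theorem 2(b), we encode in the landscape a short program that elects one of $d$ anonymous components. The program must tolerate constant errors in every register. Exponential dimension lets it store a vector to high precision despite these errors.

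## 3 Preliminaries

### 3.1 Strict saddle functions

The gradient and Hessian of the Lagrangian at $w\in\mathcal W$ are
$$\operatorname{grad}F(w)=\nabla F(w)-\langle\nabla F(w),w\rangle w,\qquad \operatorname{Hess}F(w)=\nabla^2F(w)-\langle\nabla F(w),w\rangle I,$$
where the latter is a quadratic form on $w^\perp$. They give the first two derivatives of $F$ along great circles.

**Definition 5.** Let $\alpha,\gamma,\tau>0$. We call $F$ *$(\alpha,\gamma,\tau)$-strict saddle* if every $w\in\mathcal W$ satisfies one of the following:

1. $\|\operatorname{grad}F(w)\|\ge\tau$.
2. $\lambda_{\min}(\operatorname{Hess}F(w))\le-\gamma$.
3. $\lambda_{\min}(\operatorname{Hess}F(w))\ge\alpha$.

The third condition is implied by the local strong convexity required in Ge et al. (2015) and Sun et al. (2015). Gonen and Shalev-Shwartz (2017) replace it by growth inequalities in the constrained case, but we keep the Hessian form. Our impossibility results allow spurious local minima, and our constructions have none.

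A point is *$\epsilon$-stationary* if its gradient has norm at most $\epsilon$ and its Hessian is at least $-\epsilon I$. Under (A1) we always have $\gamma\le2$, since a maximizer of $F$ must satisfy the second condition. We may therefore assume in Theorems 1, 2(a) and 4 that the claimed upper bound is small.

### 3.2 From approximate to exact symmetry

**Lemma 6.** *Let $F$ satisfy (A1), be $(\alpha,\gamma,\tau)$-strict saddle, and be invariant under a group $G$ of orthogonal maps. Let $w\in\mathcal W$ be $\epsilon$-stationary, with $\|\sigma w-w\|\le\delta\le1$ for all $\sigma$ in a generating set of $G$. If $\epsilon+C\delta^2<\min\{\gamma,\tau\}$, then $G$ fixes a local minimum of $F$.*

**Proof.** On the open set $\{\|\operatorname{grad}F\|<\tau\}$, the continuous function $\lambda_{\min}(\operatorname{Hess}F)$ avoids $(-\gamma,\alpha)$. Hence $\operatorname{Hess}F\succeq\alpha I$ on the connected component $\Omega$ that contains $w$.

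Along the gradient flow in $\Omega$,
$$\tfrac{d}{dt}\|\operatorname{grad}F\|^2\le-2\alpha\|\operatorname{grad}F\|^2.$$
So the flow stays in $\Omega$, has finite length, and converges to a nondegenerate local minimum in $\Omega$. The basins of these minima are open and partition $\Omega$. By connectedness, $\Omega$ contains exactly one local minimum $w^\star$.

Fix a generator $\sigma$. On the unit ball, the map $\Gamma(y)=\nabla F(y)-\langle\nabla F(y),y\rangle y$ and its derivative are $O(1)$-Lipschitz. Since $\|\Gamma\|\le\epsilon$ at $w$ and at $\sigma w$, linear interpolation gives $\|\Gamma\|\le\epsilon+O(\delta^2)$ on the chord between them. Projecting the chord onto the sphere moves each point by $O(\delta^2)$, so the resulting arc lies in $\Omega$. Thus $\sigma\Omega=\Omega$, and $\sigma w^\star=w^\star$. ∎

## 4 Bounds for Formulations of Subexponential Dimension

Let $\mathrm{Alt}_d$ be the group of even permutations. We say that $E$ has *order at most $k$* if, for some $N$, it embeds isometrically and $\mathrm{Alt}_d$-equivariantly in the space of arrays $[d]^k\to\mathbb R^N$. Here the group acts on the indices. This covers any collection of tensors of order at most $k$, since tensoring with $\mathbf 1/\sqrt d$ raises the order by one.

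Let $P_i$ be the coordinate projection onto the tuples that contain $i$. The *influence* of $i$ on $w$ is $r_i(w)=\|P_iw\|$. A tuple contains at most $k$ indices, so
$$\sum_iP_i\preceq kI.\tag{1}$$
Our penalty is $\Lambda(w)=\sum_ir_i(w)^3$.

**Lemma 7.** *Assume (A1) and (A2), and let $E$ have order at most $k$. Every minimizer $w$ of $F+2\Lambda$ on $\mathcal W$ satisfies $\max_ir_i(w)\le30\sqrt{k/d}$.*

**Proof.** Let $r=r_i(w)$ be the largest influence, and let $j,l\ne i$ have the two smallest. By (1), $r_j^2+r_l^2\le b^2$, where $b=\sqrt{2k/d}$. Suppose for contradiction that $r\ge20b$.

Write $w=w_0+u+e$. Here $w_0$ is supported on tuples avoiding $i,j,l$, and $u$ on tuples containing $i$ but neither $j$ nor $l$. The remainder $e$ is supported on tuples containing $j$ or $l$. Then $\|u\|\le r$ and $\|e\|\le b$.

Let $\sigma$ be the cycle $(i\,j\,l)$ and put
$$M=\tfrac13(I+\sigma+\sigma^2),\qquad U=2M-I.$$
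Since $M$ is an orthogonal projection that preserves $E$, we have $Uw\in\mathcal W$. Moreover,
$$Uw=w_0-\tfrac13u+\tfrac23\sigma u+\tfrac23\sigma^2u+Ue.$$

*The penalty decreases.* For $s\notin\{i,j,l\}$, the map $U$ commutes with $P_s$, so $r_s$ is unchanged. Among the indices $i,j,l$, the supports of $u$, $\sigma u$ and $\sigma^2u$ involve only $i$, only $j$ and only $l$, respectively. Therefore
$$\Lambda(Uw)-\Lambda(w)\le(r/3+b)^3+2(2r/3+b)^3-r^3\le-r^3/5.$$

*The objective hardly changes.* Put $h=w-Mw$, so that $w=Mw+h$ and $Uw=Mw-h$. The vectors $u,\sigma u,\sigma^2u$ are orthogonal, so $\|h\|\le\sqrt{2/3}\,r+b\le r$. The gradient $\nabla F(Mw)$ is fixed by $\sigma$, and hence is orthogonal to $h$. The second-order Taylor polynomial at $Mw$ thus takes the same value at $Mw+h$ and $Mw-h$. By (A1),
$$|F(Uw)-F(w)|\le2\|h\|^3/6\le r^3/3.$$

Since $1/3<2/5$, the point $Uw$ has a smaller value of $F+2\Lambda$ than $w$, a contradiction. ∎

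The next lemma bounds the order in terms of the dimension. Its proof is in Appendix B.

**Lemma 8.** *Let $d$ be sufficiently large and $\log_dD\le d^{1/3}$. Every orthogonal representation of $S_d$ of dimension $D$ has order at most $2\log_dD$.*

**Proof (of Theorem 1).** By Lemma 8, it suffices to treat spaces of order at most $k$. Take $w$ from Lemma 7 and let $r$ be its largest influence. By (1),
$$\|\nabla\Lambda(w)\|=\Big\|3\sum_ir_iP_iw\Big\|\le3kr,\qquad \nabla^2\Lambda(w)\preceq6\sum_ir_iP_i\preceq6krI.$$
Since $\langle\nabla\Lambda(w),w\rangle\ge0$, also $\operatorname{Hess}\Lambda(w)\preceq6krI$. The optimality conditions for $F+2\Lambda$ now show that $w$ is $12kr$-stationary for $F$.

A $3$-cycle only affects tuples containing one of its three indices, so it moves $w$ by at most $2\sqrt3\,r$. The $3$-cycles generate $\mathrm{Alt}_d$. If $\min\{\gamma,\tau\}>Ck^{3/2}/\sqrt d$, Lemma 6 yields a local minimum fixed by $\mathrm{Alt}_d$. By (A3) its label is fixed too. This is impossible, since $\mathrm{Alt}_d$ is transitive on $[d]$. ∎

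## 5 Application to ICA

By equivariance we may take $A=I$.

### 5.1 An optimal formulation over matrices

**Proof (of Theorem 3).**

**First step (the risk).** Write $W=\Delta+O$, where $\Delta$ is the diagonal part. Since $\operatorname{tr}\Delta=0$, we have $q=x^\top Ox$. Expanding in the independent signs gives
$$\mathbb Eq^2=2\|O\|^2,\qquad\mathbb Eq^3=8\operatorname{tr}O^3,\qquad\mathbb E\,q\|Wx\|^2=2\operatorname{tr}O^3+4\operatorname{tr}(O^2\Delta).$$
Also $\operatorname{tr}W^3=\operatorname{tr}O^3+3\operatorname{tr}(O^2\Delta)+\operatorname{tr}\Delta^3$. Hence
$$F(W)=2\|O\|^2-\tfrac13\sum_iW_{ii}^3,$$
whose derivatives are $O(1)$ on the unit ball.

**Second step (the off-diagonal part).** Suppose $\|\operatorname{grad}F(W)\|<\tau$, where $\tau$ is a small absolute constant. Write $\Delta=t\operatorname{diag}(u)$, with $t=\cos\vartheta\in[0,1]$, $\|u\|=1$ and $\sum_iu_i=0$. Put $m=\sum_iu_i^3\in[-1,1]$. Along the great circle parametrized by $\vartheta$,
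$$\partial_\vartheta F=\sin\vartheta\cos\vartheta\,(4+mt),\qquad\partial^2_\vartheta F=(4+mt)\cos2\vartheta-mt\sin^2\vartheta.$$
If $t\le1/2$, the second derivative is at most $-1$. We may therefore assume $t>1/2$. The first derivative then gives $\|O\|=\sin\vartheta\le\tau$.

**Third step (the diagonal part).** For a diagonal direction $v\perp u,\mathbf 1$,
$$\langle\operatorname{grad}F,v\rangle=-t^2\sum_iu_i^2v_i,$$
$$\operatorname{Hess}F[v,v]=t\Big(m\|v\|^2-2\sum_iu_iv_i^2\Big)-(1-t^2)(4+mt)\|v\|^2.$$
Assume $b=u_1>0$ is the largest entry of $u$. Take $v=e_1-\mathbf 1/d-bu$, so that $\|v\|^2=1-1/d-b^2$. Put
$$g=\sum_iu_i^2v_i=b^2-\frac1d-bm=b\sum_i(b-u_i)\Big(u_i+\frac1{db}\Big)^2.$$
Then $0\le g\le4\tau\|v\|$. Using $\sum_iu_iv_i^2=b-2b^3+b^2m$, we obtain
$$m\|v\|^2-2\sum_iu_iv_i^2=-\Big(b+\frac1{db}+\frac gb\Big)\|v\|^2+2bg.$$
If $\|v\|\ge16\tau$, this is at most $-(\frac b2+\frac1{db})\|v\|^2\le-\sqrt{2/d}\,\|v\|^2$. In that case $\lambda_{\min}(\operatorname{Hess}F)\le-1/\sqrt{2d}$.

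Otherwise $W$ is within $O(\tau)$ of the critical point
$$W_1=(e_1e_1^\top-I/d)/\sqrt{1-1/d}.$$
The Hessian at $W_1$ has eigenvalue $\sqrt{d/(d-1)}$ on diagonal directions and at least $4$ on off-diagonal directions. For small $\tau$, smoothness gives $\operatorname{Hess}F(W)\succeq\frac12I$.

Finally, a local minimum satisfies our hypothesis for every $\tau>0$, so it is one of the $W_i$. These all have the same value. ∎

### 5.2 Kurtosis is optimal over vectors

**Proof (of Theorem 4).** Let $w$ minimize $F(w)+\sum_i\|w_i\|^4$ on $\mathcal W$, where the $w_i$ are the rows. Let $r=\|w_i\|$ be the largest row norm, and choose $j\ne i$ with $\|w_j\|\le b:=d^{-1/2}$. Suppose $r\ge10b$.

Replace these two rows by $(w_i\pm w_j)/\sqrt2$. This preserves the norm and lowers the penalty by at least $r^4-(r+b)^4/2\ge r^4/4$.

Now expand $F$ to third order in these two rows around $(0,0)$, keeping the other rows fixed. The expansion is even in each row and symmetric in the two. It therefore has the form $\mathrm{const}+Q(w_i)+Q(w_j)$ for a quadratic form $Q$, and the replacement preserves it. Thus $F$ changes by at most $2(r^2+b^2)^2/24<r^4/4$, contradicting minimality.

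Hence $r<10/\sqrt d$. The penalty has gradient norm at most $4r^2$ and Hessian at most $12r^2I$, so $w$ is $O(1/d)$-stationary for $F$. A transposition moves $w$ by $O(d^{-1/2})$. Lemma 6 and (A3) give $\min\{\gamma,\tau\}\le C/d$.

For the matching example, the loss $\frac18(\langle w,y\rangle^4-3\|w\|^4)$ has risk $F(w)=-\frac14\sum_iw_i^4$. Suppose $\|\operatorname{grad}F(w)\|<\tau$, and assume $r=w_1=\max_i|w_i|$. Let $v=e_1-rw$ and
$$g=-\langle\operatorname{grad}F,v\rangle=r^3-r\sum_iw_i^4\in[0,\tau\|v\|].$$
A direct calculation gives
$$\operatorname{Hess}F[v,v]=-2r^2\|v\|^2+(4r^2-1)g/r.$$
The last term is nonpositive if $r\le1/2$, and at most $6r^2\tau\|v\|$ otherwise. So if $\|v\|\ge6\tau$, then $\lambda_{\min}\le-r^2\le-1/d$. In the remaining case $w$ is within $O(\tau)$ of $e_1$, where the Hessian is $I$. ∎

## 6 Formulations of Unrestricted Dimension

**Proof (of Theorem 2(a)).** Let $2^a$ and $3^b$ be the largest powers of $2$ and $3$ not exceeding $\sqrt d$. They are coprime and their product is at most $d$, so $d$ is a nonnegative integer combination of them. Hence $H=\mathbb Z_2^a\times\mathbb Z_3^b$ acts on $[d]$ with all orbits of size at least $\sqrt d/3$.

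Every nonzero real representation of a subgroup $K\le H$ has a nonzero vector fixed by a subgroup of index at most $6$ in $K$. Indeed, take the real or imaginary part of a common complex eigenvector, whose eigenvalues are sixth roots of unity.

Start with a subgroup $K_0$ of index at most $6$ that fixes a unit vector. Given $K_t$, let $w_t$ minimize $F$ over the unit vectors fixed by $K_t$. The vector $\operatorname{grad}F(w_t)$ is fixed by $K_t$, so it vanishes (this is the symmetric criticality principle of Palais, 1979). If $w_t$ is a local minimum on $\mathcal W$, stop.

Otherwise $\lambda_{\min}(\operatorname{Hess}F(w_t))\le-\gamma$. The bottom eigenspace is $K_t$-invariant, so it contains a unit vector $v$ fixed by a subgroup $K_{t+1}$ of index at most $6$ in $K_t$. The great circle through $w_t$ in direction $v$ is fixed by $K_{t+1}$. Along it the second derivative of $F$ is $O(1)$-Lipschitz, so $F(w_{t+1})\le F(w_t)-c\gamma^3$.

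Since $F$ varies by at most $2$, we stop at some $t\le C/\gamma^3$. The group $K_t$ fixes the label of $w_t$, so $6^{t+1}\ge[H:K_t]\ge\sqrt d/3$. ∎

The construction for Theorem 2(b) keeps a set of candidates and halves it $\log_2d$ times. Each round chooses an arbitrary vector that is nonconstant on the candidates, magnifies it, and finds a gap among its sorted entries by binary search. The complete proof is in Appendix A. It yields a function satisfying (A1)–(A3), which we do not claim is the risk of a loss on a single ICA observation.

## 7 Related Work

### 7.1 Strict saddle formulations

The closest works are Ge et al. (2015) and Gonen and Shalev-Shwartz (2017), which use kurtosis with $\gamma=7/d$ and $\tau=1/\mathrm{poly}(d)$. Zhang, Qu and Wright (2020) survey many other symmetric problems with benign landscapes. Simchowitz, El Alaoui and Recht (2017) separate strict saddle from convex problems through a query lower bound for PCA. We know of no earlier bound on strict saddle parameters that holds for all symmetric formulations of a problem.

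### 7.2 Symmetry and lifting

Waterhouse (1983) discusses when symmetric problems have symmetric solutions. Arjevani et al. (2021) and Arjevani and Vinograd (2023) use symmetry to study critical points and Hessian spectra of particular tensor objectives. Ma et al. (2023) show that tensor lifts can turn spurious minima of matrix sensing into strict saddles. Theorem 1 limits the conditioning that any symmetric lift can achieve when a component must be selected. It is in the spirit of the lower bounds of Yannakakis (1991) for symmetric linear programs.

### 7.3 Techniques

The use of symmetry and smoothness to constrain a function on spread-out vectors goes back to Nemirovski and Semenov (1973). Matching Taylor expansions on coordinates of low influence is the method of Lindeberg, as used by Mossel, O'Donnell and Oleszkiewicz (2010). Appendix A borrows Fourier features (Rahimi and Recht, 2007) and the frequency doubling of phase estimation (Kitaev, 1995). Encoding computation in a smooth landscape is familiar from hardness results such as Fearnley et al. (2021).

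## Appendix A. Exponential Dimension Suffices: Complete Proof

Call a map *tame* if it is $C^3$ and its derivatives of orders $1,2,3$ are bounded by an absolute constant. Its values need not be bounded. Put $\epsilon_0=1/100$.

### A.1 Programs

A *program* has registers $E_1,\dots,E_T$, which are Euclidean spaces with orthogonal $S_d$-actions. It also has open invariant sets $V_j\subseteq E_1\times\dots\times E_j$ of *valid histories*, where $V_0$ is a point. Its $j$th *gate* is a pair of tame invariant functions
$$q_j:V_{j-1}\times E_j\to[-20,20],\qquad c_j:V_{j-1}\times E_j\to[0,1],$$
with $V_j=\{c_j>0\}$ and the following property.

**(G)** If $x\in V_{j-1}$ and $y$ is $\epsilon_0$-stationary for $y\mapsto\frac12\|y\|^2+q_j(x,y)$, then $c_j(x,y)=1$.

We use three kinds of gates. The formula for $q$ in each is $3$-Lipschitz in $y$. To make it bounded, we first apply to $y$ a smooth radial $1$-Lipschitz map that is the identity on the ball of radius $5$ and has range in the ball of radius $6$. Every $\epsilon_0$-stationary point then has $\|y\|<4$, where the formula is unchanged.

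**Write.** Given a tame equivariant map $\Psi(x)$ with unit-norm values, take $q=-\langle y,\Psi(x)\rangle$. Stationarity gives $\|y-\Psi(x)\|\le\epsilon_0$. Taking $c$ to be a cutoff in $\|y-\Psi(x)\|^2$, we ensure (G) and that valid histories satisfy
$$\|y-\Psi(x)\|<1/10.$$

**Choose.** Given a locally constant, equivariant, nonzero orthogonal projection $P(x)$ on $\mathbb R^d$, take $q=-2\sqrt{1+\|Py\|^2}$. If $\|Py\|\le1/2$, the Hessian in (G) has the eigenvalue $1-2(1+\|Py\|^2)^{-3/2}<-0.4$. A cutoff in $\|Py\|^2$ thus ensures (G) and that valid histories satisfy
$$\|Py\|>1/4.$$

**Branch.** The register is $\mathbb R$ with the trivial action. Given a tame invariant function $g(x)$, let $\theta=\kappa(g(x))$, where $\kappa:\mathbb R\to[-1,1]$ is smooth, odd and equal to $1$ on $[1,\infty)$. Take $q=-2\sqrt{1+y^2}-\theta y$.

As before, stationarity gives $|y|>1/2$. It also gives $\operatorname{sign}(y)\theta\ge-1/2$, because $y-2y/\sqrt{1+y^2}\ge-0.46$ for $y\ge0$. Let $c$ be a product of cutoffs in $y^2$ and $\operatorname{sign}(y)\theta$ that equals $1$ under these two conditions and is positive only if $|y|>1/4$ and $\operatorname{sign}(y)\theta>-1$. On valid histories, $b=\operatorname{sign}(y)$ is locally constant and
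$$b\,g(x)>-1.$$

### A.2 Electing a component

**Lemma 9.** *There is a program with $T=O(\log^2d)$ registers, each of dimension at most $2^{d+1}$, such that $E_T=\mathbb R^d$ and every history in $V_T$ ends within $1/10$ of some $e_i$.*

**Proof.** We maintain a nonempty set $J\subseteq[d]$, initially $[d]$, which is a locally constant equivariant function of the valid history. It suffices to reduce $|J|\ge2$ to at most $|J|/2$ with $O(\log d)$ gates. After $\lceil\log_2d\rceil$ rounds we have $J=\{i\}$, and we write $e_i$. If a search or the whole election ends early, its remaining gates are run with $P=I$ and $g=0$, and their results are ignored.

**First step (choosing).** Let $P$ project onto the vectors that are supported on $J$ and sum to zero. A Choose gate gives a register $u_0$ with $\|Pu_0\|>1/4$.

**Second step (magnifying).** Regard $L^2(\{\pm1\}^d;\mathbb C)$, with the uniform measure, as a real Euclidean space. Define the equivariant map
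$$\Phi(u)(\xi)=e^{\mathrm i\langle\xi,u\rangle}.$$
Its values have unit norm, and $D\Phi(u)^*D\Phi(u)=I$. By the Hölder and Khintchine inequalities, each derivative of $\Phi$ is bounded independently of $d$, and $\|D^2\Phi\|\le\sqrt3$.

For $t=0,\dots,L-1$, write $\Phi(u_t)$ to a new register $y_t$, and define
$$u_{t+1}=2N(u_t,y_t),\qquad N(u,y)=u+D\Phi(u)^*(y-\Phi(u)).$$
For $t\ge1$, the vector $u_t$ is a function of the history and is not stored in a register.

We check that these functions are tame, uniformly in $t$. On the set $\|y-\Phi(u)\|<1/10$, the map $N$ is tame and
$$\partial_uN(u,y)v=D^2\Phi(u)[v,\cdot]^*(y-\Phi(u)).$$
So $\|2\partial_uN\|\le2\sqrt3/10<1/2$. By the chain rule, for $p=1,2,3$,
$$\|D^pu_{t+1}\|\le\tfrac12\|D^pu_t\|+C_p,$$
where $C_p$ depends only on bounds for the derivatives of $u_t$ of orders $1,\dots,p-1$. Induction on $p$ gives bounds independent of $t$. In particular, the Write gates are admissible.

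On valid histories, $\|2^{-t-1}u_{t+1}-2^{-t}u_t\|\le2^{-t}/10$. Hence $u:=u_L$ satisfies $\|Pu\|\ge2^L(\frac14-\frac15)$. We take $L=\lceil\log_2(200d^3)\rceil$, so that $\|Pu\|\ge10d^3$.

**Third step (searching).** Let $m=|J|$, and sort the entries of $u$ on $J$ as $u_{(1)}\ge\dots\ge u_{(m)}$. For an interval $\mathcal I\subseteq[m-1]$, put
$$M_{\mathcal I}(u)=\max_{r\in\mathcal I}\,(u_{(r)}-u_{(r+1)}).$$
Initially $M_{[m-1]}(u)\ge\|Pu\|/d^{3/2}\ge10d^{3/2}$.

The function $M_{\mathcal I}$ is $2$-Lipschitz. Its convolution $\tilde M_{\mathcal I}$ with $\mathcal N(0,I_d)$ is within $2\sqrt d$ of it, and is tame by Gaussian integration by parts.

Split the current interval into halves $\mathcal I^+$ and $\mathcal I^-$. Branch on $g=\tilde M_{\mathcal I^+}(u)-\tilde M_{\mathcal I^-}(u)$ and keep $\mathcal I^b$. The function $g$ is invariant, and it is tame because $J$ and $\mathcal I$ are locally constant. Each branch lowers $M_{\mathcal I}(u)$ by at most $1+4\sqrt d$.

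After $\lceil\log_2d\rceil$ branches we have $\mathcal I=\{r\}$ and $u_{(r)}>u_{(r+1)}$. The set of indices of the $r$ largest entries is therefore locally constant and equivariant. Replace $J$ by this set if $r\le m/2$, and by its complement in $J$ otherwise. ∎

### A.3 From the program to a landscape

**Proof (of Theorem 2(b)).** Take the program of Lemma 9. Let $X=E_1\times\dots\times E_T$ and $n=T+1$. All polynomials below have absolute coefficients and degrees.

**First step (one function for each gate).** Let $C_0=1$. Let $C_j=c_1\cdots c_j$ on $V_j$, and $C_j=0$ elsewhere. By induction on $j$, for every $\delta>0$ the set $\{C_j\ge\delta\}$ is closed and lies in $V_j$. On $V_j$, the first three derivatives of $C_j$ are at most $\mathrm{poly}(T)$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $j\le n$ put $\chi_j(t)=\chi(2n(t-1)+j)$. Then $\chi_1(1)=1$, each $\chi_j$ vanishes on $[0,1/2]$, and $\chi_j(t)>0$ implies $\chi_{j+1}(t)=1$. Define
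$$B_j=\chi_{j+1}(C_{j-1})\,q_j-100j\,\chi_j(C_{j-1})\qquad(j\le T),$$
$$B_n=-200n\sum_{i=1}^d\big(1-4\|x_T-e_i\|^2\big)_+^4,$$
where $B_j$ is extended by zero outside $V_{j-1}$. These functions are invariant and $C^3$ on $X$. Their values and first three derivatives are at most $\mathrm{poly}(T)$. Everywhere, $B_1\le-80$, and $B_j\ge-20-100j$ for $j\le T$.

Put $G_j=\frac12\|x\|^2+B_j$ and $U_i=\{x:\|x_T-e_i\|\le1/10\}$. The function $z\mapsto(1-4\|z\|^2)^4$ is concave and exceeds $1/2$ for $\|z\|\le1/10$. Hence on each $U_i$,
$$\nabla^2G_n\succeq I,\qquad B_n\le-100n\le\min_{l\le T}B_l-80.\tag{2}$$

*Claim. If $x$ is $\epsilon_0$-stationary for $G_j$ and $B_j(x)\le\min_lB_l(x)+1$, then $j=n$ and $x\in U_i$ for some $i$.*

Comparing with $B_1$ gives $B_j(x)\le-79$. Suppose $j\le T$. Then $\chi_j(C_{j-1})>0$, so the preceding history is valid and $\chi_{j+1}(C_{j-1})=1$. Applying (G) in the variable $x_j$ gives $c_j=1$, so $C_j=C_{j-1}$. If $j<T$, it follows that
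$$B_{j+1}\le20-100(j+1)\le B_j-60,$$
a contradiction. If $j=T$, then $x\in V_T$, so $x$ lies in some $U_i$ by Lemma 9. Now (2) gives a contradiction.

Hence $j=n$. Since $B_n\le-79$, we have $r=\|x_T-e_i\|<1/2$ for some $i$, and
$$\|\nabla B_n\|=200n\cdot32r(1-4r^2)^3\ge79\cdot32r.$$
Stationarity bounds the left side by $\|x_T\|+\epsilon_0\le2$. So $r\le1/10$, which proves the claim.

**Second step (combining the functions).** For a unit vector $s\in\mathbb R^n$ and $x\in X$, let
$$H(s,x)=\tfrac12\|x\|^2+H_0(s,x),\qquad H_0(s,x)=\sum_ls_l^2B_l(x)-\tfrac14\sum_ls_l^4.$$
Put $m_l=2B_l-s_l^2-\langle\nabla_sH,s\rangle$. On the sphere, the gradient in $s$ is $(s_lm_l)_l$, and the Hessian in $s$ is $\operatorname{diag}(m_l-2s_l^2)$ restricted to $s^\perp$.

Let $(s,x)$ be $\epsilon$-stationary, where $\epsilon=1/\mathrm{poly}(T)$ is sufficiently small. Let $|s_j|$ be the largest coordinate. Then $|m_j|\le\epsilon\sqrt n\le2s_j^2$. For $l\ne j$, testing the Hessian on $s_je_l-s_le_j$ gives
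$$m_l\ge2s_l^2-2\epsilon.$$
Together with $|s_lm_l|\le\epsilon$, this yields $2|s_l|^3\le3\epsilon$. It also yields
$$2(B_l-B_j)=m_l-m_j+s_l^2-s_j^2\ge-2.$$
Thus $s$ is within $O(\sqrt n\,\epsilon^{1/3})$ of $\pm e_j$, and so $x$ is $\epsilon_0$-stationary for $G_j$. By the claim, $j=n$ and $x\in U_i$ for some $i$.

At $(\pm e_n,x)$ the Hessian of $H$ is block diagonal. Its blocks are $\nabla^2G_n$ and $\operatorname{diag}(2(B_l-B_n)+1)_{l\le T}$, and both are at least $I$ by (2). For small $\epsilon$, the Hessian at $(s,x)$ is therefore at least $\frac12I$.

At a local minimum we may take $\epsilon=0$. Then $s=\pm e_n$, and $x$ is a critical point of $G_n$ in some $U_i$. By (2), each convex set $U_i$ contains at most one such point. Since $S_d$ permutes these sets transitively, all local minima have the same value. We label each by its index $i$.

**Third step (passing to the sphere).** Let $E=\mathbb R^n\oplus X$, with the trivial action on $\mathbb R^n$. Fix a smooth $\zeta$ that is $0$ on $[0,1/2]$ and $1$ on $[3/4,\infty)$. For a sufficiently large $R=\mathrm{poly}(T)$, define
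$$F(p,z)=\tfrac{R^2}2\|z\|^2+\zeta(\|p\|)\,H_0(p/\|p\|,Rz).$$
We consider three regions of the unit sphere.

- If $\|p\|<1/2$, only the first term is present. Its Hessian has an eigenvalue at most $-R^2/2$.
- If $1/2\le\|p\|\le3/4$, the gradient of the first term has norm $R^2\|p\|\|z\|\ge R^2/4$. That of the second is at most $R\,\mathrm{poly}(T)$, so $\|\operatorname{grad}F\|\ge1$.
- If $\|p\|>3/4$, then $F=H\circ\pi$, where $\pi(p,z)=(p/\|p\|,Rz)$ is a diffeomorphism onto an open subset of the domain of $H$.

In the last region, the first two derivatives of $\pi$ and $\pi^{-1}$ are at most $\mathrm{poly}(T)$. By the chain rule, the gradient norms of $F$ and $H$ agree up to a factor $\mathrm{poly}(T)$. Their Hessians are congruent via $D\pi$, up to an error of $\mathrm{poly}(T)\|\operatorname{grad}F\|$.

Consequently, for a sufficiently small $\epsilon'=1/\mathrm{poly}(T)$, every $\epsilon'$-stationary point of $F$ lies in the last region and maps to an $\epsilon$-stationary point of $H$. By the second step, its Hessian is at least $I/\mathrm{poly}(T)$. The local minima of $F$ inherit their labels and their common value from $H$.

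Dividing $F$ by $\mathrm{poly}(T)$ gives (A1). The margin is $1/\mathrm{poly}(T)\ge c(\log d)^{-C}$, and $D\le n+2^{d+1}T=O(2^d\log^2d)$. ∎

## Appendix B. Omitted Proofs

**Proof (of Lemma 8).** We use the following standard facts (Sagan, 2001). The irreducible real representations $V_\lambda$ of $S_d$ are indexed by the partitions $\lambda$ of $d$, and $\dim V_\lambda$ is the number of standard Young tableaux of shape $\lambda$. Transposing $\lambda$ multiplies the representation by the sign, so it does not change the restriction to $\mathrm{Alt}_d$. By Young's rule, $V_\lambda$ occurs in $(\mathbb R^d)^{\otimes k}$ whenever $\lambda_1\ge d-k$. By Schur's lemma, the embedding is isometric after scaling.

Let $V_\lambda$ be a constituent of $E$. After transposing, we may assume that its first row is at least as long as its first column. It suffices to show that $k:=d-\lambda_1\le2\log_dD$.

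Let $h$ be the number of nonempty antidiagonals of the diagram. A cell $(i,j)$ with $i,j\ge2$ has $ij\le d$, and hence $i+j-1\le d/2+1$. So $h\le\max\{\lambda_1,d/2+1\}$. Filling the antidiagonals successively, each in an arbitrary order, always gives a standard tableau. Since $m!\ge2^{m-1}$,
$$D\ge2^{d-h}\ge2^{\min\{k,\,d/2-1\}}.$$
As $\log_2D\le d^{1/3}\log_2d$, this gives $k\le\sqrt d/2$ for large $d$.

Assume $k\ge1$, and place $1,\dots,k$ at the start of the first row. The lower rows have at most $k$ columns, so any $k$ of the remaining $d-k$ numbers can fill them in a standard tableau. Therefore
$$D\ge\binom{d-k}{k}\ge\Big(\frac{d-k}k\Big)^k\ge d^{k/2}.\qquad∎$$
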